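\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}{Construction}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rv}[1]{{\boldsymbol{#1}}}
\newcommand{\cW}{{\mathscr W}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\ee}{{\mathbb E}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\Bh}{Bh}

\begin{document}

\title{Linear coset codes on BEC-BMS wiretap channels: Limits of secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}

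\begin{abstract}
On binary memoryless symmetric wiretap channels, nested LDPC codes support secret communication at rates up to the difference of the two capacities. We ask how far any linear coset code, used without prefixing or shaping, can go beyond this rate when one channel erases with probability $\epsilon$ and the other is a discrete symmetric channel with Bhattacharyya parameter $\gamma$. If $\epsilon\ge 2\gamma/(1+\gamma)$, we prove that every coset code reveals at least as much about a uniform message through the second channel as through the erasure channel. In this range the LDPC rate cannot be improved, and we obtain symmetric wiretap channels of positive secrecy capacity on which coset codes cannot protect even one bit. The comparison fails for every $\epsilon<\gamma$. For an erasure main channel and a $\BSC(p)$ eavesdropper with $\epsilon\ge2p$, we also show that the best rate of coset codes is within $5p$ of $p\log^+(p/\epsilon^2)$, with the lower bound given by LDPC codes.
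\end{abstract}

\maketitle

\section{Introduction}

\subsection{The wiretap channel}
In the wiretap problem \cite{Wyner}, a sender $A$ encodes a message $\rv M$ into a word $\rv X\in\ff_2^n$. The receiver $B$ sees the output $\rv Y$ of $n$ uses of a channel $\cW_B$, and the eavesdropper $E$ sees the output $\rv Z$ of $n$ uses of a channel $\cW_E$. Throughout the paper both are binary-input memoryless symmetric (BMS) channels with finite output alphabets. The error probability of $B$ must tend to zero, and the \emph{leakage} $I(\rv M;\rv Z)$ must be $o(n)$ (weak secrecy) or $o(1)$ (strong secrecy). The largest rate at which this is possible is the \emph{secrecy capacity} \cite{CK},
\begin{equation}\label{eq:CK}
 C_s(\cW_B,\cW_E)=\max_{U-X-(Y,Z)}\big[I(U;Y)-I(U;Z)\big].
\end{equation}
A uniform $U=X$ gives the difference of the capacities, $C(\cW_B)-C(\cW_E)$. This choice is optimal when $\cW_B$ is less noisy than $\cW_E$ \cite{vanDijk}, but symmetry alone does not make it optimal. Ozel and Ulukus \cite{OU} worked out the basic examples, in which one channel is a binary erasure channel (BEC) and the other is a binary symmetric channel (BSC).

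\subsection{Coset codes and channel comparison}
A \emph{coset code} is given by two linear codes $\mC_E\subset\mC_B\subset\ff_2^n$. The message is a uniform element of $\mC_B/\mC_E$, and a uniform word of this coset is sent as it is. The LDPC schemes of \cite{Thangaraj} are of this type. Pathegama and Barg \cite{PB} proved that for all BMS channels with $C(\cW_B)>C(\cW_E)$, coset codes from Gallager's ensemble approach the rate $C(\cW_B)-C(\cW_E)$ with leakage $O(\log^2n)$. They conclude that this rate is optimal under the less noisy assumption. The polar schemes that attain \eqref{eq:CK} in general, such as \cite{GB}, emulate the auxiliary variable $U$ and fall outside the class of coset codes. This leaves the question of how much the rate of \cite{PB} can be raised within the class.

The question is one of channel comparison: when does one channel reveal more than another about the message of \emph{every} coset code? For $\mC_E=\{0\}$ much is known. Building on Samorodnitsky's inequalities \cite{Sam}, H\k{a}z{\l}a, Samorodnitsky, and Sberlo \cite{HSS} showed, under a mild distance assumption, that linear codes decodable on $\BEC(\epsilon)$ are decodable on BMS channels with Bhattacharyya parameter $\gamma<2^\epsilon-1$. The closest result to ours is the recent inequality of \cite{Sharp}: among BMS channels with a given $\gamma$, the channel $\BEC(\gamma)$ leaves the largest conditional entropy of a uniform word of any linear code. Related comparisons of noise, erasures, and weight enumerators appear in \cite{Depol}, and bounds for nonlinear codes in \cite{KH}. However, the equivocation of a coset is the \emph{difference} of the conditional entropies of $\mC_B$ and $\mC_E$, and an inequality for each of the two terms does not control their difference. The comparison in \cite[Lemma 4.1]{PB} does apply to nested pairs, but its input is the smoothing divergence of $\mC_E$ on a BSC, which can be much larger than the leakage.

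\subsection{Our results}
Let $\cW$ be a BMS channel with Bhattacharyya parameter $\gamma\in(0,1)$, and let
\[
 \epsilon\ge\gamma^*:=\frac{2\gamma}{1+\gamma}.
\]
We prove that every coset code, of any length, reveals at least as much about its message through $\cW$ as through $\BEC(\epsilon)$ (Theorem~\ref{thm:compare}). For the wiretap channel formed by these two channels, in either order, the best rate of coset codes is therefore exactly $\max\{0,C(\cW_B)-C(\cW_E)\}$, and the rate of \cite{PB} cannot be improved. The secrecy capacity is strictly larger if $\epsilon<1$ and $\cW$ has no zero transition probabilities (Theorem~\ref{thm:wtc}). For instance, if $\cW_B=\BEC(3/4)$ and $\cW_E=\BSC(1/10)$, then $C_s>0.005$, yet $E$ can decode every one-bit coset code at least as reliably as $B$.

If $\cW_B=\BEC(\epsilon)$ with $\epsilon<\gamma$ and $\cW_E=\cW$, coset codes do achieve a positive rate. Thus the erasure probability at which their rate drops to zero lies in $[\gamma,\gamma^*]$. We do not determine its exact value.

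For $\cW_B=\BEC(\epsilon)$ and $\cW_E=\BSC(p)$ with $\epsilon\ge2p$, we also find how the rate grows below this point: it is within $5p$ of $p\log^+(p/\epsilon^2)$ (Theorem~\ref{thm:bsc}). The lower bound holds with strong secrecy and uses Gallager's codes of column weight two. If $\epsilon=p^\beta$ with $\beta\in(0,1)$ fixed and $p\to0$, then $C(\cW_B)<C(\cW_E)$, and the best coset codes achieve a fraction of the secrecy capacity that tends to $\max\{0,2-1/\beta\}$.

The main new element is Proposition~\ref{prop:main}, which bounds the Bhattacharyya coefficient between two noisy cosets by a ratio of weight enumerators. We pass from weight enumerators to erasures by the random-cluster comparison of Fortuin and Kasteleyn; see \cite[Ch.~3]{Grimmett}. The converse for the BSC adapts the minimal fragment argument of Park and Pham \cite{PP}, which grew out of the work on spread families in \cite{ALWZ,FKNP}.

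\section{Preliminaries}

Random vectors, sets, and matrices are written in boldface. Logarithms are to base 2, $\log^+x=\max\{0,\log x\}$, and $h$ is the binary entropy function. We identify a binary vector with its support. By $\mu_\lambda$ we denote the distribution $\Bern(\lambda)^{\otimes n}$, on vectors or on subsets of $[n]$. For $\mK\subset\ff_2^n$ and $S\subset[n]$, put
\[
 A_\mK(\lambda)=\sum_{x\in\mK}\lambda^{|x|},\qquad \mK(S)=\{x\in\mK:x\subset S\}.
\]

\subsection{Equivocation of coset codes}
Let $\mC_E\subset\mC_B$ be linear codes and let $k=\dim\mC_B-\dim\mC_E$. The transmitted word $\rv X$ is uniform on $\mC_B$, and $\rv M=\rv X+\mC_E$. Denote by $H_\cW(\mC_B/\mC_E)$ the entropy of $\rv M$ given the output of $\cW^n$, and by $P^{\rm ML}_\cW(\mC_B/\mC_E)$ the smallest error probability in estimating $\rv M$ from this output. The leakage is
\[
 L(\mC_B,\mC_E)=k-H_{\cW_E}(\mC_B/\mC_E).
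\]
All cosets of a code are equivalent on a symmetric channel, so the chain rule gives
\begin{equation}\label{eq:chain}
 H_\cW(\mC/\mC'')=H_\cW(\mC/\mC')+H_\cW(\mC'/\mC'')\qquad(\mC''\subset\mC'\subset\mC).
\end{equation}

Define $\Clin(\cW_B,\cW_E)$ as the supremum of $\liminf k/n$ over sequences of coset codes with $n\to\infty$, $P^{\rm ML}_{\cW_B}(\mC_B/\mC_E)\to0$, and $L(\mC_B,\mC_E)=o(n)$. Upper bounds on $\Clin$ thus apply to weak and strong secrecy alike. By \cite[Theorems 3.5 and 4.2]{PB}, all BMS pairs satisfy
\begin{equation}\label{eq:PB}
 \Clin(\cW_B,\cW_E)\ge C(\cW_B)-C(\cW_E).
\end{equation}

To describe the equivocation on the BEC, let
\[
 d(S)=\dim\mC_B(S)-\dim\mC_E(S).
\]
Exactly $2^{d(S)}$ cosets in $\mC_B/\mC_E$ contain a word supported in $S$, and $d(S\cup\{i\})\le d(S)+1$. When $S$ is erased, the posterior distribution of $\rv M$ is uniform on $2^{d(S)}$ messages. Hence, for $\rv S\sim\mu_\epsilon$,
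\begin{equation}\label{eq:BEC}
 H_{\BEC(\epsilon)}(\mC_B/\mC_E)=\ee\,d(\rv S),\qquad
 P^{\rm ML}_{\BEC(\epsilon)}(\mC_B/\mC_E)=\ee\big[1-2^{-d(\rv S)}\big]\ge\tfrac12\Pr(d(\rv S)>0).
\end{equation}

On $\BSC(p)$ the output is $\rv X+\rv V$ with $\rv V\sim\mu_p$. Given the output, $\rv V$ follows $\mu_p$ conditioned on its coset of $\mC_B$, and $\rv M$ is in bijection with $\rv V+\mC_E$. Hence
\begin{equation}\label{eq:BSC}
 H_{\BSC(p)}(\mC_B/\mC_E)=H(\rv V+\mC_E\mid\rv V+\mC_B).
\end{equation}

\subsection{The Bhattacharyya coefficient}
For distributions $P,P'$ on a finite set, let
\[
 \Bh(P,P')=\sum_z\sqrt{P(z)P'(z)}.
\]
By the Cauchy--Schwarz inequality, $\Bh$ does not decrease when the same stochastic map is applied to both arguments. The Bhattacharyya parameter of a channel is $\gamma=\Bh(\cW(\cdot|0),\cW(\cdot|1))$, and we always assume that $0<\gamma<1$. For $\BSC(p)$ we have $\gamma=2\sqrt{p(1-p)}$.

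Suppose that a uniform bit selects one of $P,P'$ and a sample is observed. Let $H$ be the conditional entropy of the bit and $P_e$ the smallest error probability. The standard inequalities $2\min\{x,1-x\}\le h(x)\le2\sqrt{x(1-x)}$ give
\begin{equation}\label{eq:HB}
 2P_e\le H\le\Bh(P,P');
\end{equation}
see \cite[Ch.~4]{RU}.

\section{Coset codes on BEC-BMS wiretap channels}

In this section we compare an arbitrary BMS channel with the BEC and derive the consequences for secrecy.

\subsection{Plan of the proof}
By the chain rule it is enough to treat one message bit, that is, to distinguish two cosets of a linear code $\mC$. The coset $a+\mC$ induces the output distribution
\[
 P_a(z)=\frac1{|\mC|}\sum_{x\in a+\mC}\cW^n(z|x).
\]
The coefficient $\Bh(P_a,P_b)$ is hard to estimate because it involves square roots of these sums. We therefore let the observer overwrite the output on the support of a random word of $\mC$. For a suitable distribution of this word, each sum becomes a perfect square, and the coefficient can be computed exactly. We then interpret its value as the failure probability of erasure decoding under dependent erasures, and dominate these erasures by independent ones.

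\subsection{Technical results}

\begin{proposition}\label{prop:main}
For every linear code $\mC\subset\ff_2^n$ and all $a,b\in\ff_2^n$,
\[
 \Bh(P_a,P_b)\le\frac{A_{a+b+\mC}(\gamma)}{A_\mC(\gamma)}.
\]
\end{proposition}

\begin{proof}
The function $Q(z)=\gamma^{-1}\sqrt{\cW(z|0)\cW(z|1)}$ is a probability distribution on the output alphabet. Consider the following stochastic map on output words. Choose $c\in\mC$ with probability $\gamma^{|c|}/A_\mC(\gamma)$, and replace the symbols in positions $i\in c$ with independent samples from $Q$. This map does not depend on $a$. Let $\widetilde P_a$ be the image of $P_a$.

For all $x$ and $c$ we have
\[
 \gamma^{|c|}\prod_{i\in c}Q(z_i)\prod_{i\notin c}\cW(z_i|x_i)=\sqrt{\cW^n(z|x)\cW^n(z|x+c)}.
\]
For a fixed $x\in a+\mC$, the word $x+c$ runs over $a+\mC$ as $c$ runs over $\mC$. Therefore
\begin{align*}
 \widetilde P_a(z)&=\frac1{|\mC|A_\mC(\gamma)}\sum_{x\in a+\mC}\sum_{c\in\mC}\sqrt{\cW^n(z|x)\cW^n(z|x+c)}\\
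 &=\frac1{|\mC|A_\mC(\gamma)}\Big(\sum_{x\in a+\mC}\sqrt{\cW^n(z|x)}\Big)^2.
\end{align*}
Since $\sum_z\sqrt{\cW^n(z|x)\cW^n(z|y)}=\gamma^{|x+y|}$, we obtain
\[
 \Bh(P_a,P_b)\le\Bh(\widetilde P_a,\widetilde P_b)
 =\frac1{|\mC|A_\mC(\gamma)}\sum_{x\in a+\mC}\sum_{y\in b+\mC}\gamma^{|x+y|}
 =\frac{A_{a+b+\mC}(\gamma)}{A_\mC(\gamma)}.\qedhere
\]
\end{proof}

The next lemma is the comparison between the random-cluster model and percolation, written for binary codes. We include its short proof.

\begin{lemma}\label{lem:FK}
Let $\mK$ be a coset of a linear code $\mC$, and let $\rv S\sim\mu_\epsilon$ with $\epsilon\ge\gamma^*$. Then
\[
 \frac{A_\mK(\gamma)}{A_\mC(\gamma)}\le\Pr(\mK(\rv S)\ne\emptyset).
\]
\end{lemma}

\begin{proof}
We have $A_\mK(\gamma)=\sum_T\mu_\gamma(T)|\mK(T)|$, and likewise for $\mC$. Thus
\[
 \phi(T)=\frac{\mu_\gamma(T)|\mC(T)|}{A_\mC(\gamma)}
\]
is a probability distribution on the subsets of $[n]$. The set $\mK(T)$ is either empty or a coset of $\mC(T)$. Hence, for $\rv T\sim\phi$,
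\[
 \frac{A_\mK(\gamma)}{A_\mC(\gamma)}=\Pr(\mK(\rv T)\ne\emptyset).
\]
For $i\notin T$ we have $|\mC(T\cup\{i\})|\le2|\mC(T)|$, so $\phi(T\cup\{i\})/\phi(T)\le2\gamma/(1-\gamma)$. It follows that the probability of $i\in\rv T$, given all the other coordinates, is at most $2\gamma/(1+\gamma)\le\epsilon$. By averaging, the same bound holds given only the first $i-1$ coordinates. Generating the two sets one coordinate at a time, we can couple them so that $\rv T\subset\rv S$. Then $\mK(\rv T)\subset\mK(\rv S)$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:compare}
Let $\cW$ be a BMS channel with Bhattacharyya parameter $\gamma\in(0,1)$, and let $\epsilon\ge\gamma^*$. Then all linear codes $\mC_E\subset\mC_B\subset\ff_2^n$ satisfy
\[
 H_\cW(\mC_B/\mC_E)\le H_{\BEC(\epsilon)}(\mC_B/\mC_E)
 \quad\text{and}\quad
 P^{\rm ML}_\cW(\mC_B/\mC_E)\le\tfrac12H_{\BEC(\epsilon)}(\mC_B/\mC_E).
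\]
\end{theorem}

\begin{proof}
Choose linear codes $\mC_E=\mC_0\subset\mC_1\subset\dots\subset\mC_k=\mC_B$, each of index two in the next. Put $\mK_j=\mC_j\setminus\mC_{j-1}$ and $r_j=\Pr(\mK_j(\rv S)\ne\emptyset)$, where $\rv S\sim\mu_\epsilon$. The difference $\dim\mC_j(S)-\dim\mC_{j-1}(S)$ is the indicator of $\mK_j(S)\ne\emptyset$. By \eqref{eq:BEC},
\[
 \sum_{j=1}^kr_j=H_{\BEC(\epsilon)}(\mC_B/\mC_E).
\]
Given the coset $\rv X+\mC_j$, there are two equally likely values of $\rv X+\mC_{j-1}$, and their sum is $\mK_j$. By Proposition~\ref{prop:main} and Lemma~\ref{lem:FK}, the corresponding output distributions have Bhattacharyya coefficient at most $r_j$. Now \eqref{eq:HB} gives $H_\cW(\mC_j/\mC_{j-1})\le r_j$, and the first claim follows from \eqref{eq:chain}.

For the second claim, decode $\rv X+\mC_{k-1},\dots,\rv X+\mC_0$ in turn, each time assuming that the earlier decisions are correct. By \eqref{eq:HB}, the probability that the first error occurs at $\rv X+\mC_{j-1}$ is at most $r_j/2$. It remains to sum over $j$.
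\end{proof}

For $k=1$, \eqref{eq:BEC} shows that the second bound reads $P^{\rm ML}_\cW\le P^{\rm ML}_{\BEC(\epsilon)}$. For $\mC_E=\{0\}$, the first bound holds already for $\epsilon\ge\gamma$ \cite{Sharp}. It is the freedom to choose $\mC_E$ that yields the following result.

\begin{theorem}\label{thm:wtc}
Let $\cW$ be a BMS channel with Bhattacharyya parameter $\gamma\in(0,1)$, and let $0<\epsilon<1$.
\begin{enumerate}
\item If $\epsilon\ge\gamma^*$, then
\[
 \Clin(\BEC(\epsilon),\cW)=0,\qquad \Clin(\cW,\BEC(\epsilon))=C(\cW)-(1-\epsilon).
\]
On the first of these wiretap channels, every coset code with $k$ message bits and error probability $\delta$ at $B$ leaks at least $(1-2\delta)k$ bits.
\item If $\epsilon\ge\gamma^*$ and all transition probabilities of $\cW$ are positive, then $\Clin<C_s$ for both wiretap channels in part $(1)$.
\item If $\epsilon<\gamma$, then $\Clin(\BEC(\epsilon),\cW)>0$. In particular, the entropy bound of Theorem~\ref{thm:compare} fails for some coset code.
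\end{enumerate}
\end{theorem}

\begin{proof}
(1) On $(\BEC(\epsilon),\cW)$, Theorem~\ref{thm:compare} and \eqref{eq:BEC} give
\[
 H_\cW(\mC_B/\mC_E)\le k\Pr(d(\rv S)>0)\le2\delta k.
\]
This proves the leakage bound, and hence $\Clin=0$.

For the opposite order, put $\Delta=H_{\BEC(\epsilon)}-H_\cW$. This function of a nested pair is nonnegative by Theorem~\ref{thm:compare} and additive by \eqref{eq:chain}. Applied to the chain $\{0\}\subset\mC_E\subset\mC_B\subset\ff_2^n$, these properties give
\[
 \Delta(\mC_B/\mC_E)\le\Delta(\ff_2^n/\{0\})=n\big(C(\cW)-(1-\epsilon)\big).
\]
For a reliable and weakly secret sequence, Fano's inequality gives $\Delta(\mC_B/\mC_E)=k-o(n)$. The matching lower bound is \eqref{eq:PB}.

(2) Let $I_\cW(q)$ be the mutual information of $\cW$ with input $\Bern(q)$. We have
\[
 I_\cW(q)\le q\,D(\cW(\cdot|1)\|\cW(\cdot|0))=O(q),
\]
while $h(q)/q\to\infty$ as $q\to0$. Fix $q$ such that $g=(1-\epsilon)h(q)-I_\cW(q)>0$. The choice $U=X\sim\Bern(q)$ in \eqref{eq:CK} gives $C_s(\BEC(\epsilon),\cW)\ge g$. Taking $U$ uniform and obtaining $X$ from $U$ through a $\BSC(q)$ gives $C_s(\cW,\BEC(\epsilon))\ge C(\cW)-(1-\epsilon)+g$.

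(3) Repeat each input bit $t$ times. The main channel becomes $\BEC(\epsilon^t)$, and $\cW$ becomes a BMS channel $\cW^{(t)}$. By symmetry, the Chernoff information between $\cW(\cdot|0)$ and $\cW(\cdot|1)$ equals $-\log\gamma$. Hence the error probability of one bit on $\cW^{(t)}$ is $\gamma^{t+o(t)}$ \cite[Sec.~11.9]{CT}. By \eqref{eq:HB}, for large $t$,
\[
 1-C(\cW^{(t)})\ge\gamma^{t+o(t)}>\epsilon^t.
\]
Thus \eqref{eq:PB} provides coset codes of positive rate for $(\BEC(\epsilon^t),\cW^{(t)})$. Composed with repetition, they are coset codes of positive rate for the original channels.
\end{proof}

\begin{remark}
For $\cW_E=\BSC(1/10)$ we have $\gamma=3/5$ and $\gamma^*=3/4$. Let $\cW_B=\BEC(3/4)$, so that $\Clin=0$. In \eqref{eq:CK} take $U\sim\Bern(1/4)$, with $X=0$ if $U=0$ and $X\sim\Bern(1/10)$ if $U=1$. Then
\begin{align*}
 I(U;Y)&=\tfrac14\big(h(0.025)-\tfrac14h(0.1)\big)>0.0128,\\
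 I(U;Z)&=h(0.12)-\tfrac34h(0.1)-\tfrac14h(0.18)<0.0077,
\end{align*}
and $C_s>0.005$, as stated in the introduction.
\end{remark}

\begin{remark}
Lemma 4.1 of \cite{PB} bounds the leakage on a BMS channel by twice the smoothing divergence on the BSC of the same capacity. The divergence cannot be replaced with any constant multiple of the leakage on that BSC. Indeed, $h(p)<2\sqrt{p(1-p)}$ for $0<p<1/2$, so part (3) gives coset codes of positive rate that leak $o(n)$ bits on $\BSC(p)$ and are decodable on $\BEC(h(p))$. By Theorem~\ref{thm:compare}, a leakage bound on $\BSC(p)$ does carry over, with no loss, to $\BEC(\gamma^*)$ and to all its degraded versions.
\end{remark}

\section{LDPC codes on the BEC-BSC wiretap channel}

In this section $\cW_B=\BEC(\epsilon)$ and $\cW_E=\BSC(p)$, where $0<\epsilon<1$ and $0<p<1/2$, and $\gamma=2\sqrt{p(1-p)}$. We begin with an upper bound that holds for all $\epsilon$. Its proof is given in the Appendix.

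\begin{proposition}\label{prop:converse}
We have
\[
 \Clin(\cW_B,\cW_E)\le2p\log\Big(1+\frac{2\gamma(1-\epsilon)}{\epsilon}\Big).
\]
\end{proposition}

For the lower bound we use Gallager's ensemble \cite{Gallager} with two layers. Let $s$ divide $n$ and put $N=n/s$. The first layer consists of $N$ disjoint checks of weight $s$, and the second is a uniformly random column permutation of the first. The resulting $2N\times n$ matrix is the incidence matrix of an $s$-regular bipartite multigraph whose edges are the coordinates. Its kernel is the cycle code of this graph; see \cite{DZ} for the thresholds of such codes.

\begin{construction}\label{con}
Let $H_0$ be a two-layer matrix with row weight $s$, and let $\ell_0=\lfloor\log\log n\rfloor$. Form a set $J\subset[n]$ by choosing one edge from each cycle of length at most $2\ell_0$. Let $G$ be a $k\times n$ binary matrix. Define
\[
 \mC_B=\{x:H_0x=0,\ x_J=0\},\qquad \mC_E=\{x\in\mC_B:Gx=0\}.
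\]
\end{construction}

The proof below combines Gallager's estimate of the syndrome entropy with sparse hashing; compare \cite{BG}. We treat close and distant pairs of noise vectors separately, as in \cite[Proposition 3.2]{PB}.

\begin{proposition}\label{prop:ldpc}
Fix an integer $s\ge3$ with $(s-1)\epsilon<1$, put $p_s=(1-(1-2p)^s)/2$, and suppose that
\[
 0<R<R_0:=h(p)-\frac2s\,h(p_s).
\]
As $n\to\infty$ through multiples of $s$, the matrices in Construction~\ref{con} can be chosen so that $|J|=o(n)$, the rows of $G$ have weight $O(\log n)$, the message rate tends to $R$, the peeling decoder of $B$ fails with probability $o(1)$, and $L(\mC_B,\mC_E)=O(1/n)$.
\end{proposition}

\begin{proof}
We first choose $H_0$. Write $(a)_\ell=a(a-1)\cdots(a-\ell+1)$. A rooted and oriented cycle of length $2\ell$ is specified by a sequence of $\ell$ vertices on each side and an ordered pair of edge slots at each vertex. The expected number of cycles of length $2\ell$, for $1\le\ell\le N$, is therefore
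\[
 \frac{(N)_\ell^2\,(s(s-1))^{2\ell}}{2\ell\,(n)_{2\ell}}
 =\frac{(s-1)^{2\ell}}{2\ell}\prod_{j=0}^{\ell-1}\frac{(n-js)^2}{(n-2j)(n-2j-1)}\le(s-1)^{2\ell}.
\]
Here the factor with $j=0$ is at most 2, and the others are at most 1 because $s\ge3$. It follows that the expected number of cycles of length at most $2\ell_0$ is $o(n)$. The expected number of longer cycles that are completely erased is at most $\sum_{\ell>\ell_0}((s-1)\epsilon)^{2\ell}=o(1)$. By Markov's inequality we can fix $H_0$ so that $|J|=o(n)$ and, with probability $1-o(1)$, the erased edges outside $J$ form a forest. In that case peeling recovers the transmitted word.

Next we estimate the uncertainty of $E$. Let $\eta=(R_0-R)/5$ and $\rv V\sim\mu_p$. Let $\rv\Sigma=(H_0\rv V,\rv V_J)$ be the syndrome, and let $\nu_\sigma$ be the distribution of $\rv V$ given $\rv\Sigma=\sigma$. The weight of $H_0\rv V$ has mean $2Np_s$ and changes by at most 2 when one bit of $\rv V$ is flipped. By the bounded differences inequality, with probability $1-2^{-\Omega(n)}$ the syndrome lies in a fixed set of size at most $2^{2Nh(p_s)+\eta n}$. The elements of this set with probability below $2^{-2Nh(p_s)-2\eta n}$ have total probability at most $2^{-\eta n}$. Also, $\mu_p(\rv V)\le2^{-n(h(p)-\eta)}$ with probability $1-2^{-\Omega(n)}$. Thus, with probability $1-2^{-\Omega(n)}$,
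\[
 \nu_{\rv\Sigma}(\rv V)=\frac{\mu_p(\rv V)}{P_{\rv\Sigma}(\rv\Sigma)}\le2^{-n(R+2\eta)}.
\]
Choose $\tau\in(0,1/2)$ with $h(\tau)+\tau\log\frac{1-p}p\le\eta$, and let $B(v)$ be the Hamming ball of radius $\tau n$ about $v$. This ball has at most $2^{nh(\tau)}$ points, each with $\mu_p$-probability at most $(\frac{1-p}p)^{\tau n}\mu_p(v)$. On the same event, therefore,
\begin{equation}\label{eq:ball}
 \nu_{\rv\Sigma}(B(\rv V))\le2^{-n(R+\eta)}.
\end{equation}

Finally we choose $G$. Let $k=\lfloor Rn\rfloor$, and let $t=O(\log n)$ be the least odd integer with $(1-2\tau)^t\le n^{-2}$. Let the rows of $\rv G$ be independent, each the sum of $t$ independent uniform unit vectors. Since $t$ is odd, every $v$ with $|v|>\tau n$ satisfies
\[
 \Pr(\rv Gv=0)=2^{-k}\big(1+(1-2|v|/n)^t\big)^k\le2^{-k}e^{1/n}.
\]
Applying Jensen's inequality to the average over $\rv G$, and then \eqref{eq:ball}, we get
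\begin{align*}
 k-H(\rv G\rv V\mid\rv\Sigma,\rv G)
 &=\ee\log\Big(2^k\,\nu_{\rv\Sigma}\big(\{v:\rv G(v+\rv V)=0\}\big)\Big)\\
 &\le\ee\log\big(e^{1/n}+2^k\nu_{\rv\Sigma}(B(\rv V))\big)\\
 &\le\log(e^{1/n}+2^{-\eta n})+(k+2)2^{-\Omega(n)}=O(1/n).
\end{align*}
Fix $G$ that does at least as well as the average. By \eqref{eq:BSC},
\[
 k\ge H(\rv M)\ge H(\rv M|\rv Z)=H(G\rv V\mid\rv\Sigma)\ge k-O(1/n).
\]
This gives both the rate and the leakage.
\end{proof}

Together, the two propositions determine $\Clin$ up to a constant multiple of $p$.

\begin{theorem}\label{thm:bsc}
Let $\cW_B=\BEC(\epsilon)$ and $\cW_E=\BSC(p)$, where $0<2p\le\epsilon<1$. Then
\[
 \Big|\Clin(\cW_B,\cW_E)-p\log^+\frac p{\epsilon^2}\Big|\le5p.
\]
If $\epsilon=p^\beta$ for a fixed $\beta\in(0,1)$, then
\[
 \lim_{p\to0}\frac{\Clin(\cW_B,\cW_E)}{C_s(\cW_B,\cW_E)}=\max\Big\{0,\,2-\frac1\beta\Big\}.
\]
\end{theorem}

\begin{proof}
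Since $\gamma\le2\sqrt p$, Proposition~\ref{prop:converse} gives
\[
 \Clin\le2p\log(1+4\sqrt p/\epsilon)\le p\log^+(p/\epsilon^2)+2p\log5,
\]
and $2\log5<5$. The lower bound is trivial if $\epsilon\ge\sqrt p$. Otherwise $2p\le\epsilon<\sqrt p$, so $\epsilon<1/2$. Then $s=\lceil1/\epsilon\rceil$ satisfies $s\ge3$, $(s-1)\epsilon<1$, and $p_s\le sp\le1$. The function $x\log(e/x)$ increases on $(0,1]$ and dominates $h(x)$, so $h(p_s)\le sp\log(e/(sp))$. Also, $h(p)\ge p\log(1/p)+p(1-p)\log e$. By Proposition~\ref{prop:ldpc},
\[
 \Clin\ge R_0\ge p\log(ps^2)-p(1+p)\log e\ge p\log(p/\epsilon^2)-3p.
\]

For the second claim it suffices to show that $C_s=(\beta+o(1))p\log(1/p)$. In \eqref{eq:CK} take $U=X\sim\Bern(q)$ with $q=p^{1-\beta}/\log(1/p)$. Then $\epsilon h(q)=O(p)$. Keeping only the term $X=0$, $Z=1$ of the conditional entropy, we find
\[
 C_s\ge H(X|Z)-\epsilon h(q)\ge(1-q)p\log\frac{q(1-p)}p-O(p)=(\beta-o(1))\,p\log\frac1p.
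\]
For the upper bound, note that \eqref{eq:CK} depends only on the marginal channels. Let $S$ indicate an erasure on $\cW_B$ and $V$ an error on $\cW_E$, and couple them so that $V\le S$, independently of $(U,X)$. Then $Y$ is a function of $(S,Z)$, and
\begin{align*}
 I(U;Y)-I(U;Z)&\le I(U;S|Z)\le I(U,X,V;S)=I(V;S)\\
 &=h(p)-\epsilon h(p/\epsilon)\le p\log(e/\epsilon).\qedhere
\end{align*}
\end{proof}

Two questions remain open. The first is whether Theorem~\ref{thm:compare} holds for all $\epsilon\ge\gamma$. By Theorem~\ref{thm:wtc}(3), this would make $\gamma$ the exact erasure probability at which the secrecy rate of coset codes drops to zero. The second is to find the term of order $p$ in Theorem~\ref{thm:bsc}.

\section*{Appendix: Proof of Proposition~\ref{prop:converse}}

Consider a sequence of coset codes with $P^{\rm ML}_{\cW_B}(\mC_B/\mC_E)\to0$ and leakage $L=o(n)$. Fix $\eta>0$ and put
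\[
 \kappa=k-\eta n,\qquad w=\lfloor2(p+\eta)n\rfloor.
\]
Let $\rv V\sim\mu_p$, and let $\rv V'$ be a conditionally independent copy of $\rv V$ given the coset $\rv V+\mC_B$. The pair $(\rv V,\rv V')$ is exchangeable, and $\rv D=\rv V+\rv V'$ belongs to $\mC_B$. Define
\[
 \pi(v)=\frac{\mu_p(v+\mC_E)}{\mu_p(v+\mC_B)}.
\]
Let $\mathcal E$ be the event that $\pi(\rv V)\le2^{-\kappa}$, $\pi(\rv V')\le2^{-\kappa}$, and $|\rv D|\le w$.

\begin{lemma}\label{lem:spread}
We have $\Pr(\mathcal E)\to1$. For every coset $m\in\mC_B/\mC_E$ and every $F\subset[n]$,
\[
 \Pr(\mathcal E,\ \rv D\in m,\ F\subset\rv D)\le2^{1-\kappa}\gamma^{|F|}.
\]
\end{lemma}

\begin{proof}
Let $\xi=k+\log\pi(\rv V)$. By \eqref{eq:BSC}, $\ee\,\xi=L$. Each coset of $\mC_B$ splits into $2^k$ cosets of $\mC_E$, so $\ee\,2^{-\xi}=1$. Since $\max\{0,-\xi\}\le2^{-\xi}$, we obtain $\ee\max\{0,\xi\}\le L+1$. Hence
\[
 \Pr(\pi(\rv V)>2^{-\kappa})=\Pr(\xi>\eta n)\le\frac{L+1}{\eta n}\to0,
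\]
and the same holds for $\rv V'$. With probability $1-o(1)$ both vectors have weight at most $(p+\eta)n$. This proves the first claim.

If $F\subset\rv D$, then one of $\rv V,\rv V'$ has at least $|F|/2$ ones in $F$. By exchangeability we may assume, at the cost of a factor of 2, that it is $\rv V$. By the Chernoff bound this has probability at most $\gamma^{|F|}$. Given $\rv V=v$, the event $\rv D\in m$ means that $\rv V'\in v+m$. Its conditional probability is the common value of $\pi$ on the coset $v+m$. The event is compatible with $\mathcal E$ only if this value is at most $2^{-\kappa}$.
\end{proof}

We turn to the proposition. Let $\rv S\sim\mu_\epsilon$ be independent of $(\rv V,\rv V')$. By \eqref{eq:BEC} and Lemma~\ref{lem:spread},
\begin{equation}\label{eq:good}
 \Pr(\mathcal E,\ d(\rv S)=0)\to1.
\end{equation}
Call a word \emph{light} if its weight is at most $w$. For every pair $(T,m)$ such that the coset $m$ has a light word supported in $T\subset[n]$, fix one such word $y(T,m)$.

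Suppose that the event in \eqref{eq:good} occurs, and let $m$ be the coset of $\rv D$. Among the light words $x\in m$ with $x\subset\rv S\cup\rv D$, choose one that minimizes $|x\setminus\rv S|$. Such words exist because $\rv D$ is one of them. Put
\[
 F=x\setminus\rv S,\qquad T=\rv S\cup F,\qquad j=|F|.
\]
Then $F\subset\rv D$, $\rv S=T\setminus F$, and $d(T)\le d(\rv S)+j=j$. Since $x\subset T$, the word $y=y(T,m)$ is defined. It is a candidate in the minimization and satisfies $y\setminus\rv S\subset F$. By minimality, $y\setminus\rv S=F$, and so $F\subset y(T,m)$.

We now take a union bound over $j$, $T$, $m$, and $F$. For given $j$ and $T$ with $d(T)\le j$, at most $2^j$ cosets $m$ have a word supported in $T$. For each of them there are at most $\binom wj$ subsets $F\subset y(T,m)$ of size $j$. Further,
\[
 \Pr(\rv S=T\setminus F)=\mu_\epsilon(T)\Big(\frac{1-\epsilon}\epsilon\Big)^j.
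\]
Using the independence of $\rv S$ and Lemma~\ref{lem:spread}, we obtain
\begin{align*}
 \Pr(\mathcal E,\ d(\rv S)=0)
 &\le\sum_{j=0}^w\sum_T\mu_\epsilon(T)\Big(\frac{1-\epsilon}\epsilon\Big)^j\,2^j\binom wj\,2^{1-\kappa}\gamma^j\\
 &=2^{1-\kappa}\Big(1+\frac{2\gamma(1-\epsilon)}\epsilon\Big)^w.
\end{align*}
By \eqref{eq:good}, the left-hand side is at least $1/2$ for large $n$. Therefore
\[
 \frac kn\le\eta+\frac2n+2(p+\eta)\log\Big(1+\frac{2\gamma(1-\epsilon)}\epsilon\Big).
\]
Letting $n\to\infty$ and then $\eta\to0$ completes the proof.

\end{document}
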